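\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}
\title{\textsc{Finding the nearest normal solution\\ with the forward-backward operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a possibly inconsistent inclusion with two affine monotone operators, Moursi showed that corrected forward-backward iterates converge strongly to the nearest normal solution. We give an iteration that does this without affinity and finds the minimal displacement vector at the same time. It has no parameters, and for every concave error bound its rate is optimal up to an absolute constant. We also determine the optimal rate for subdifferential operators. In finite dimensions, a separate procedure converges linearly for all semialgebraic operators that admit a normal solution.
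\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{X\text{ is a real Hilbert space,}}
\]
and
\[
\boxed{A\colon X\to X\text{ is firmly nonexpansive, }\ B\colon X\rightrightarrows X\text{ is maximally monotone.}}
\]
The forward-backward operator, its displacement map and its \emph{minimal displacement vector} are
\[
T:=J_B(\Id-A),\qquad F:=\Id-T,\qquad v:=P_{\overline{\ran}\,F}0 .
\]
The inclusion $0\in Ay+By$ may have no solution. Bauschke, Hare and Moursi \cite{BHM} replace it by the \emph{normal problem}, whose solutions form the set
\begin{equation}\label{e:Z}
Z_v:=\{y\in X\mid v\in Ay+B(y-v)\}.
\end{equation}

Moursi \cite{Moursi} proved that $Z_v=\fix(v+T)$ and described $\ran F$ in finite dimensions. Her convergence theorem \cite[Theorem~6.6 and Corollary~7.4]{Moursi} states that if $A$ and $B$ are \emph{affine} and $Z_v\ne\varnothing$, then both
\begin{equation}\label{e:old}
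T^nx+nv\qquad\text{and}\qquad T^nx+n\big(T^{n^2}x-T^{n^2+1}x\big)
\end{equation}
converge strongly to $P_{Z_v}x$, the first one linearly if $\dim X<\infty$. The first sequence requires $v$, and the second requires $n^2+1$ evaluations of $T$.

The range formula has since been carried over to Hilbert spaces \cite{BM20,Bui}, and the approximation of $v$ alone is well understood \cite{Pazy,PR,Sakabe}. Less is known about finding normal solutions of nonlinear problems. The sequence $T^nx+nv$ converges if $\dim X<\infty$ and $Z_v$ has codimension at most one \cite[Theorem~3.11]{BDM}, but its limit need not belong to $Z_v$ (Example~\ref{x:fail}). Douglas--Rachford shadows converge weakly to some normal solution for a class of optimization problems \cite{BM24}. Even if $v$ is known, $(v+T)^nx$ may converge only weakly \cite{Hundal}. An algorithm that approximates $v$ and a normal solution simultaneously was requested in \cite[Section~3.4]{BHM}, and we know of none in the literature that covers general operators.

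\emph{We aim to remove affinity from Moursi's convergence theorem, by changing the correction in \eqref{e:old}, and to find out how fast $P_{Z_v}x$ can then be computed.}

To state the rates, let $R\ge d_{Z_v}(x)$, let $\varphi$ be a concave function with $d_{Z_v}\le\varphi(\norm{F(\cdot)-v})$ on $\ball(P_{Z_v}x;R)$ (see Definition~\ref{d:mod}), and set
\begin{equation}\label{e:Om}
\Omega(t):=\min\big\{R,\sqrt{R\,\varphi(tR)}\big\}.
\end{equation}
Our results are these.
\begin{itemize}
\item[\bf R1] For arbitrary $A$ and $B$, an iteration with two evaluations of $T$ per step produces $v_n\to v$ and, whenever $Z_v\neq\varnothing$, points $z_n\to P_{Z_v}x$ strongly (Theorem~\ref{t:main}). The error is at most $20\,\Omega(1/(n+1))$, although the iteration knows none of $v$, $R$ and $\varphi$. The same iteration answers the question of \cite{BHM} for any two maximally monotone operators (Corollary~\ref{c:DR}).
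\item[\bf R2] For subdifferential operators, an accelerated procedure has error $O(\Omega(1/n^2))$ after $n$ steps (Theorem~\ref{t:acc}).
\item[\bf R3] In finite dimensions, $P_{Z_v}x$ can be computed at a linear rate for semialgebraic, rather than only affine, operators (Theorem~\ref{t:lin}). Here the values of $T$ are processed by the ellipsoid method.
\item[\bf R4] No deterministic method has a dimension-free rate better than those in {\bf R1} and {\bf R2}, apart from an absolute constant, even if it is given $v$ (Theorem~\ref{t:low}). For $\varphi(t)=\kappa t^\gamma$ the optimal orders are thus $n^{-\gamma/2}$ and $n^{-\gamma}$.
\end{itemize}

We build on Halpern's iteration \cite{Halpern,Wittmann}, which finds the nearest fixed point when there is one. In that consistent case, rates for its iterates under H\"older error bounds were obtained in \cite{BGBS}.

Section~\ref{s:aux} collects auxiliary results. Sections~\ref{s:main}--\ref{s:low} prove {\bf R1}--{\bf R4} in this order.

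\subsection*{Notation}
We write $J_B=(\Id+B)^{-1}$. For a nonempty closed convex set $C$, the symbols $P_C$, $d_C$ and $N_C$ stand for its projector, distance function and normal cone operator. Balls are closed. For other terminology and for basic facts about monotone operators, see \cite{BC}.

\section{Nonexpansive operators and the normal problem}\label{s:aux}

We fix a starting point $x\in X$ and put $S:=v+T$. Whenever $Z_v\ne\varnothing$, we let
\[
\boxed{q:=P_{Z_v}x\quad\text{and}\quad R>0\text{ with }R\ge\norm{x-q}.}
\]

\begin{fact}\label{f:basic}
The following hold:
\begin{enumerate}
\item $T$ is nonexpansive, and $Z_v=\fix S$ is closed and convex.
\item $\overline{\ran}\,F$ is convex; hence $\innp{u-v,v}\ge0$ for every $u\in\overline{\ran}\,F$.
\item $\overline{\ran}\,F=\overline{\ran A+\ran B}$.
\end{enumerate}
\end{fact}
\begin{proof}
(i): See \cite[Sections~3 and 4]{Moursi}. (ii): See \cite{Pazy}. (iii): Apply \cite[Theorem~3.3]{BM20} to $\Id-A$ and $J_B$.
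\end{proof}

\begin{example}[\bf the corrections \eqref{e:old} fail without affinity]\label{x:fail}
Let $X=\RR$, $A=1+P_{[0,1]}$, $B=0$ and $x=2$. Then $Z_v=\left]-\infty,0\right]$, while both sequences in \eqref{e:old} equal $1$ for $n\ge1$.
\end{example}
\begin{proof}
Here $F=A$, $v=1$, and $T^nx=1-n$ for $n\ge1$.
\end{proof}

The next lemma extends the known Fej\'er monotonicity of $(T^nx+nv)_{n\in\NN}$ with respect to $Z_v$ (see \cite[Fact~3.4]{BDM}).

\begin{lem}\label{l:shift}
Let $p,y\in X$, let $t\ge0$, and set $\delta:=\sqrt{\norm{Fy}^2-\norm v^2}$. Then
\[
\norm{Tp+(t+1)v-y}\le\delta+\sqrt{\norm{p+tv-y}^2+t\delta^2}.
\]
\end{lem}
\begin{proof}
We have $\delta^2=\norm{Fy-v}^2+2\innp{Fy-v,v}$, and both terms are nonnegative. Since $T$ is nonexpansive and $\innp{Fp-v,v}\ge0$,
\[
\norm{Tp-Ty+tv}^2\le\norm{p-y+tv}^2+2t\innp{Fy-Fp,v}\le\norm{p-y+tv}^2+t\delta^2 .
\]
Finally, $Tp+(t+1)v-y=(Tp-Ty+tv)-(Fy-v)$.
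\end{proof}

\begin{defn}[\bf modulus; compare \cite{KLN}]\label{d:mod}
Suppose that $Z_v\neq\varnothing$. A \emph{modulus} is a concave nondecreasing function $\varphi\colon\RR_+\to\RR_+$ such that
\[
(\forall y\in\ball(q;R))\qquad d_{Z_v}(y)\le\varphi(\norm{Fy-v}).
\]
\end{defn}

Every concave $\varphi\colon\RR_+\to\RR_+$, with $\Omega$ as in \eqref{e:Om}, satisfies
\begin{equation}\label{e:conc}
(\forall c\ge1)\qquad\varphi(ct)\le c\,\varphi(t)\quad\text{and}\quad\Omega(ct)\le\sqrt c\,\Omega(t).
\end{equation}
Below, upper bounds that involve $\Omega$ hold for every modulus. Assertions of convergence require no modulus.

\begin{lem}\label{l:proj}
Suppose that $Z_v\ne\varnothing$. Then:
\begin{enumerate}
\item $\innp{x-q,y-q}\le R\,d_{Z_v}(y)$ for every $y\in X$.
\item If $(y_n)_{n\in\NN}$ is bounded and $Fy_n\to v$, then $\limsup\innp{x-q,y_n-q}\le0$.
\item Let $(u_\varepsilon)_{0<\varepsilon\le1}$ satisfy $\innp{x-u_\varepsilon,u_\varepsilon-q}\ge0$ and $\norm{Fu_\varepsilon-v}\le\varepsilon\norm{x-u_\varepsilon}$. Then $\norm{u_\varepsilon-q}\le\Omega(\varepsilon)$, and $u_\varepsilon\to q$ as $\varepsilon\downarrow0$.
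\end{enumerate}
\end{lem}
\begin{proof}
(i): Use $\innp{x-q,P_{Z_v}y-q}\le0$.
(ii): By the demiclosedness principle, every weak cluster point of $(y_n)$ lies in $Z_v$.
(iii): The first hypothesis gives $\norm{x-u_\varepsilon}^2+\norm{u_\varepsilon-q}^2\le R^2$ and $\norm{u_\varepsilon-q}^2\le\innp{x-q,u_\varepsilon-q}$. The second then gives $\norm{Fu_\varepsilon-v}\le\varepsilon R$. Apply (i) and (ii).
\end{proof}

We shall compare our iteration with the Halpern sequence that one could run if $v$ were known:
\begin{equation}\label{e:h}
h_0:=x,\qquad (n+3)h_n=3x+nSh_{n-1}\quad(n\ge1).
\end{equation}
Its convergence is due to Wittmann \cite{Wittmann}, and the residual estimate in the next proof follows Sabach and Shtern \cite{SS}.

\begin{lem}\label{l:h}
Suppose that $Z_v\ne\varnothing$. Then $\norm{h_n-q}\le R$ and $h_n\to q$. If $\varphi$ is a modulus and $0\le k\le n$, then
\begin{equation}\label{e:hrate}
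\norm{h_k-q}^2\le\frac{54}5\,\frac{n+1}{k+1}\,R\,\varphi\Big(\frac R{n+1}\Big).
\end{equation}
\end{lem}
\begin{proof}
By induction, $h_n$ and $Sh_n$ lie in $\ball(q;R)$. Hence
\[
\norm{h_{n+1}-Sh_n}=\tfrac3{n+4}\norm{x-Sh_n}\le\tfrac{6R}{n+4}.
\]
For $n\ge2$, subtracting two consecutive instances of \eqref{e:h} gives
\[
(n+3)(h_n-h_{n-1})=n(Sh_{n-1}-Sh_{n-2})+(Sh_{n-2}-h_{n-1}).
\]
As $\norm{h_1-h_0}\le R/2$, induction yields $\norm{h_n-h_{n-1}}\le3R/(n+3)$. Therefore
\begin{equation}\label{e:hres}
\norm{Fh_n-v}=\norm{h_n-Sh_n}\le 9R/(n+4).
\end{equation}
Put $a_n:=\norm{h_n-q}^2$ and $\sigma_n:=\innp{x-q,h_n-q}$. Then $a_0=\sigma_0$, and \eqref{e:h} gives $(n+3)a_n\le3\sigma_n+\frac n2(a_{n-1}+a_n)$, that is,
\begin{equation}\label{e:a}
(n+6)a_n\le na_{n-1}+6\sigma_n .
\end{equation}
Thus $(n+1)a_n\le6\sum_{k=0}^n\sigma_k$, and $a_n\to0$ by Lemma~\ref{l:proj}(ii).

Now fix $n$ and let $c:=9(n+1)R\,\varphi(R/(n+1))$. By Lemma~\ref{l:proj}(i), \eqref{e:hres} and \eqref{e:conc}, we have $\sigma_k\le c/(k+1)$ for $k\le n$. Induction on $k$ in \eqref{e:a} gives $a_k\le\frac65c/(k+1)$.
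\end{proof}

\section{A coupled forward-backward iteration}\label{s:main}

Set $p_0:=z_0:=x$ and, for $n\ge1$,
\begin{equation}\label{e:alg}
\boxed{\begin{aligned}
p_n&:=\frac{n(n+1)Tp_{n-1}+nTz_{n-1}+3x}{(n+1)^2+2},\\
z_n&:=(n+1)p_n-nTp_{n-1},\qquad v_n:=\tfrac2n(z_n-p_n).
\end{aligned}}
\end{equation}
These formulae solve the linear system
\begin{equation}\label{e:impl}
(n+1)p_n=z_n+nTp_{n-1},\qquad (n+3)z_n=3x+n(v_n+Tz_{n-1}).
\end{equation}
The second equation is \eqref{e:h} with $v_n$ in place of $v$. The first is a Halpern step for $T$, whose drift reveals $v$ as in \cite{PR}. An error $v_n-v$ of order $1/n$ would be as large as the pull of the anchor $x$. Anchoring $p_n$ at $z_n$, rather than at $x$, makes the error $o(1/n)$.

\begin{theorem}[\bf main result]\label{t:main}
The sequences \eqref{e:alg} have the following properties:
\begin{enumerate}
\item $v_n\to v$.
\item If $Z_v=\varnothing$, then $(z_n)_{n\in\NN}$ is unbounded.
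\end{enumerate}
If $Z_v\ne\varnothing$, then moreover:
\begin{enumerate}[resume]
\item $z_n\to P_{Z_v}x$ strongly, and $n(v_n-v)\to0$.
\item $\norm{z_n-P_{Z_v}x}\le20\,\Omega\big(1/(n+1)\big)$ for every $n\in\NN$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $y_n:=p_n+\frac n2v$. Then $v_n-v=\frac2n(z_n-y_n)$, and \eqref{e:impl} becomes
\begin{equation}\label{e:cent}
\begin{aligned}
(n+1)y_n-z_n&=n\big(Tp_{n-1}+\tfrac{n+1}2v\big),\\
(n+1)z_n+2y_n&=nSz_{n-1}+3x.
\end{aligned}
\end{equation}
Give $X\times X$ the norm $|(a,b)|:=(2\norm a^2+\norm b^2)^{1/2}$, and let
\[
L_n(a,b):=\big((n+1)a-b,\ (n+1)b+2a\big).
\]
The mixed terms in $|L_n(a,b)|^2$ cancel, so
\begin{equation}\label{e:skew}
|L_n(a,b)|=\sqrt{(n+1)^2+2}\;|(a,b)|\ge(n+1)|(a,b)|.
\end{equation}

(i): Take $y\in X$, let $\delta$ be as in Lemma~\ref{l:shift}, and set $D_n:=|(y_n-y,z_n-y)|$. By \eqref{e:cent},
\[
L_n(y_n-y,z_n-y)=n\big(Tp_{n-1}+\tfrac{n+1}2v-y,\ Sz_{n-1}-y\big)+\big(0,3(x-y)\big).
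\]
Apply Lemma~\ref{l:shift} with $t=(n-1)/2$ in the first component and with $t=0$ in the second. With \eqref{e:skew} this gives
\[
(n+1)D_n\le n\Big(\sqrt3\,\delta+\sqrt{D_{n-1}^2+(n-1)\delta^2}\Big)+3\norm{x-y}.
\]
Let $r_n:=3\norm{x-y}+3n\delta$. Since $D_0\le r_0$ and $r_{n-1}^2+(n-1)\delta^2\le(r_{n-1}+\delta)^2$, induction shows that $D_n\le r_n$. Consequently
\[
\limsup\norm{v_n-v}\le\limsup4D_n/n\le12\delta .
\]
By the definition of $v$, we can choose $y$ with $\delta$ arbitrarily small.

(ii): Suppose that $(z_n)$ is bounded. Then $z_n-Sz_{n-1}\to0$ by \eqref{e:impl} and (i). The function $\psi(y):=\limsup\norm{z_n-y}^2$ is continuous and strongly convex, and $\psi(Sy)\le\psi(y)$ for all $y$. Its unique minimizer therefore belongs to $\fix S=Z_v$.

(iii): Set $E_n:=|(y_n-q,z_n-h_n)|$. From \eqref{e:cent} and \eqref{e:h},
\begin{align*}
L_n(y_n-q,z_n-h_n)={}&n\big(Tp_{n-1}+\tfrac{n+1}2v-q,\ Sz_{n-1}-Sh_{n-1}\big)\\
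&+\big(h_n-q,\ 2(h_n-q)\big).
\end{align*}
Lemma~\ref{l:shift} with $y=q$, for which $\delta=0$, and the nonexpansiveness of $S$ give
\[
(n+1)E_n\le nE_{n-1}+\sqrt6\,\norm{h_n-q}.
\]
As $E_0=\sqrt2\norm{h_0-q}$, we arrive at
\begin{equation}\label{e:comp}
E_n\le\frac{\sqrt6}{n+1}\sum_{k=0}^n\norm{h_k-q}.
\end{equation}
By Lemma~\ref{l:h}, $E_n\to0$. Hence $z_n\to q$, $y_n\to q$, and $n(v_n-v)=2(z_n-y_n)\to0$.

(iv): We have $\norm{z_n-q}\le\norm{h_n-q}+E_n$. By \eqref{e:comp}, this is at most $(1+\sqrt6)R$. By \eqref{e:comp}, \eqref{e:hrate} and $\sum_{k=0}^n(k+1)^{-1/2}\le2\sqrt{n+1}$, it is also at most
\[
(1+2\sqrt6)\sqrt{54/5}\,\sqrt{R\,\varphi(R/(n+1))}.
\]
Both numerical constants are smaller than $20$.
\end{proof}

This proof uses only that $T$ is nonexpansive, with $\fix(v+T)$ in the role of $Z_v$. We can therefore dispense with the assumption on $A$ by passing to the Douglas--Rachford operator.

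\begin{cor}[\bf arbitrary maximally monotone pairs]\label{c:DR}
Let $A$ be merely maximally monotone. Run \eqref{e:alg} with $T:=\Id-J_A+J_B(2J_A-\Id)$, let $v$ be the minimal displacement vector of this operator, and define $Z_v$ by \eqref{e:Z}. Then $v_n\to v$. If $Z_v\ne\varnothing$, then $(J_Az_n)_{n\in\NN}$ converges strongly to a point of $Z_v$. Otherwise $(z_n)_{n\in\NN}$ is unbounded.
\end{cor}
\begin{proof}
Each $z\in X$ can be written uniquely as $z=a+a^*$ with $a^*\in Aa$, and then $a=J_Az$. The equation $z=v+Tz$ says that $a-v=J_B(a-a^*)$, i.e., that $v-a^*\in B(a-v)$. Thus $Z_v=J_A(\fix(v+T))$. Apply Theorem~\ref{t:main} and the continuity of $J_A$.
\end{proof}

\section{Subdifferential operators}\label{s:acc}

In this section
\[
\boxed{A=\nabla f,\qquad B=\partial g,\qquad Z_v\ne\varnothing,}
\]
where $f\colon X\to\RR$ is convex with nonexpansive gradient and $g$ is convex, lower semicontinuous and proper. A \emph{step} is one evaluation of $\nabla f$ together with one evaluation of the proximal map of $g$ or of $g/2$.

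\begin{fact}[\bf FISTA]\label{f:fista}
Let $\Phi=\Phi_1+\Phi_2$ have a minimizer $u$, where $\Phi_1$ is convex with $L$-Lipschitz gradient and $\Phi_2$ is convex, lower semicontinuous and proper. Then $N$ iterations of FISTA started at $y$ return a point $y'$ with $\Phi(y')-\Phi(u)\le2L\norm{y-u}^2/N^2$.
\end{fact}
\begin{proof}
See \cite[Theorem~4.4]{BT}, whose proof is valid in Hilbert space.
\end{proof}

We first show that the inequality behind FISTA survives the removal of the drift.

\begin{lem}\label{l:desc}
Set $H:=f+g-\innp{v,\cdot}$ and $G:=F-v$. Then
\[
(\forall y,y'\in X)\qquad H(Ty)\le H(y')+\innp{Gy,y-y'}-\tfrac12\norm{Gy}^2 .
\]
\end{lem}
\begin{proof}
Let $a:=\nabla f(q)$ and $b:=v-a\in\ran B$. By Fact~\ref{f:basic}(ii) and (iii),
\[
(\forall a'\in\ran A)\ \innp{a'-a,v}\ge0,\qquad(\forall b'\in\ran B)\ \innp{b'-b,v}\ge0 .
\]
We have $Ty=y-Gy-v$ and $b':=Gy+v-\nabla f(y)\in\partial g(Ty)$. The second inequality gives $\innp{\nabla f(y)-a,v}\le\innp{Gy,v}$. Integrating the first along the segment from $Ty$ to $y-Gy$, and then using the descent lemma and convexity, we get
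\begin{align*}
f(Ty)&\le f(y-Gy)-\innp{a,v}\\
&\le f(y)+\innp{\nabla f(y),Ty-y}+\tfrac12\norm{Gy}^2+\innp{\nabla f(y)-a,v}\\
&\le f(y')+\innp{\nabla f(y),Ty-y'}+\tfrac12\norm{Gy}^2+\innp{Gy,v}.
\end{align*}
Adding $g(Ty)\le g(y')+\innp{b',Ty-y'}$ yields
\[
H(Ty)\le H(y')+\innp{Gy,Ty+v-y'}+\tfrac12\norm{Gy}^2 .
\]
It remains to substitute $Ty+v=y-Gy$.
\end{proof}

The use of an accelerated method to estimate $v$ is due to Sakabe \cite{Sakabe}. For $g=0$ in finite dimensions, and under the weaker assumption $v\in\operatorname{dom}f^*$, that paper obtains an error $O(1/N)$.

\begin{lem}\label{l:scout}
From any $y\in X$ and $N\ge1$ one can compute, in $N+1$ steps, a vector $w$ with $\norm{w-v}\le8\,d_{Z_v}(y)/N^2$.
\end{lem}
\begin{proof}
Let $\tau_k:=(k+2)/2$ and $t_k:=\sum_{i<k}\tau_i\ge k^2/4$. Set $s_0:=r_0:=Ty$ and
\[
y_k:=(1-\tau_k^{-1})s_k+\tau_k^{-1}r_k,\qquad s_{k+1}:=Ty_k,\qquad r_{k+1}:=r_k-\tau_kFy_k .
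\]
By Lemma~\ref{l:desc}, $c:=TP_{Z_v}y$ minimizes $H$. Put $\Delta_k:=H(s_k)-H(c)\in\RR_+$ and $\tilde r_k:=r_k+t_kv$, so that $\tilde r_{k+1}=\tilde r_k-\tau_kGy_k$. Apply Lemma~\ref{l:desc} to $y_k$ and $(1-\tau_k^{-1})s_k+\tau_k^{-1}c$. Since $H$ is convex and $\innp{Gy_k,r_k-c}\le\innp{Gy_k,\tilde r_k-c}$, we obtain
\[
\tau_k^2\Delta_{k+1}+\tfrac12\norm{\tilde r_{k+1}-c}^2\le(\tau_k^2-\tau_k)\Delta_k+\tfrac12\norm{\tilde r_k-c}^2 .
\]
Because $\tau_0=1$ and $\tau_k^2-\tau_k\le\tau_{k-1}^2$, it follows that $\norm{\tilde r_N-c}\le\norm{r_0-c}\le d_{Z_v}(y)$. Take $w:=(r_0-r_N)/t_N=v+(r_0-\tilde r_N)/t_N$.
\end{proof}

For $w\in X$ and $0<\varepsilon\le1$, let $u(w,\varepsilon)$ be the minimizer of
\[
\Phi_{w,\varepsilon}:=\big(f-\innp{w,\cdot}+\tfrac\varepsilon2\norm{\cdot-x}^2\big)+g(\cdot-w).
\]
Set $x_0:=x$. Given $x_k$, let $\varepsilon:=4^{-k}$ and $N:=16\cdot2^k$. Compute $w$ from $x_k$ and $N$ by Lemma~\ref{l:scout}. Then let $x_{k+1}$ be the result of $N$ iterations of FISTA on $\Phi_{w,\varepsilon}$, with $L=2$, started at $x_k$.

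\begin{theorem}[\bf acceleration]\label{t:acc}
The point $x_k$ is computed in at most $33\cdot2^k$ steps. We have $x_k\to P_{Z_v}x$ strongly, and
\[
\norm{x_k-P_{Z_v}x}\le8\,\Omega(4^{-k}).
\]
\end{theorem}
\begin{proof}
The count of steps is immediate. The point $u:=u(v,\varepsilon)$ satisfies
\[
v+\varepsilon(x-u)\in Au+B(u-v).
\]
Monotonicity and $q\in Z_v$ give $\innp{x-u,u-q}\ge0$. Also $u-v=J_B(u-Au+\varepsilon(x-u))$, whence $\norm{Fu-v}\le\varepsilon\norm{x-u}$. By Lemma~\ref{l:proj}(iii), $\beta_k:=\norm{u(v,4^{-k})-q}$ tends to $0$ and is at most $\Omega(4^{-k})$.

Next, $u(w,\varepsilon)-w$ is the zero of the $\varepsilon$-strongly monotone operator
\[
y\mapsto By+\varepsilon(y-x)+\big(A(y+w)-(1-\varepsilon)w\big).
\]
Replacing $w$ by $v$ changes the last bracket by at most $2\norm{w-v}$, and hence the zero by at most $2\norm{w-v}/\varepsilon$. Thus $\norm{u(w,\varepsilon)-u(v,\varepsilon)}\le3\norm{w-v}/\varepsilon$.

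Let $\alpha_k:=\norm{x_k-q}$. In stage $k$ we have $\norm{w-v}\le\varepsilon\alpha_k/32$, so that $u':=u(w,\varepsilon)$ satisfies $\norm{u'-q}\le\beta_k+3\alpha_k/32$. Fact~\ref{f:fista} and strong convexity give $\norm{x_{k+1}-u'}^2\le\norm{x_k-u'}^2/32$. Therefore
\[
\alpha_{k+1}\le\tfrac65\norm{u'-q}+\tfrac15\alpha_k\le\tfrac65\beta_k+\tfrac13\alpha_k ,
\]
and $\alpha_k\to0$. Finally, $\alpha_0\le\min\{R,\varphi(2R)\}\le2\Omega(1)$. If $\alpha_k\le8\Omega(4^{-k})$, then $\alpha_{k+1}\le4\Omega(4^{-k})\le8\Omega(4^{-k-1})$ by \eqref{e:conc}.
\end{proof}

\section{Linear convergence in finite dimensions}\label{s:lin}

We return to general $A$ and $B$, and assume in this section that
\[
\boxed{1\le d:=\dim X<\infty.}
\]
The following lemma is a standard application of the ellipsoid method; see \cite{HKS} for the use of that method in fixed point problems.

\begin{lem}\label{l:ell}
Let $w\in X$, let $\varepsilon,\theta\in\left]0,1\right]$, and set $M:=F-w+\varepsilon(\Id-x)$. A point $y$ with $\norm{My}\le\theta\norm{Mx}$ can be found with at most $1+2d(d+1)\ln(6/(\varepsilon\theta))$ evaluations of $T$.
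\end{lem}
\begin{proof}
Assume that $r:=\norm{Mx}/\varepsilon>0$. Since $F$ is $\frac12$-cocoercive, $M$ is $\frac13$-cocoercive and $\varepsilon$-strongly monotone. Its zero $y^*$ lies in $\ball(x;r)$, so
\[
V:=\ball(y^*;\varepsilon\theta r/3)\subseteq\ball(x;2r).
\]
Start from the ellipsoid $\ball(x;2r)$. If the current centre $y$ has $\norm{My}>\theta\norm{Mx}=\varepsilon\theta r$, then
\[
(\forall y'\in V)\qquad\innp{My,y-y'}\ge\tfrac13\norm{My}^2-\tfrac13\varepsilon\theta r\norm{My}\ge0 .
\]
Hence $V$ lies in a known half of the ellipsoid. That half is contained in an explicit ellipsoid whose volume is at most $e^{-1/(2(d+1))}$ times the previous one \cite[Chapter~3]{GLS}; for $d=1$ this is bisection. After $N$ such cuts we have $(\varepsilon\theta/6)^d\le e^{-N/(2(d+1))}$, which bounds $N$.
\end{proof}

\begin{theorem}[\bf linear convergence]\label{t:lin}
Suppose that $Z_v\ne\varnothing$, and set $\mu:=\exp(-1/(15d(d+1)))$. For each $n\ge125d(d+1)$, a point $\zeta_n$ can be computed from at most $n$ values of $T$, in such a way that the following hold:
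\begin{enumerate}
\item $\zeta_n\to P_{Z_v}x$, and $\norm{\zeta_n-P_{Z_v}x}\le\Omega(\mu^n)+(4R+2\norm{Fx})\mu^n$.
\item If the graphs of $A$ and $B$ are semialgebraic, then $\zeta_n\to P_{Z_v}x$ linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varepsilon:=\mu^n$. Apply Lemma~\ref{l:ell} with $(0,\varepsilon^2,\varepsilon^2)$ in place of $(w,\varepsilon,\theta)$ to obtain $y$, and set $w:=\varepsilon^2(x-y)$. Apply it again with $(w,\varepsilon,\varepsilon^2)$ to obtain $\zeta_n$. The number of evaluations is at most
\[
2+2d(d+1)\ln36+\tfrac{14}{15}n\le n .
\]

(i): Let $y^*$ be the zero of $F+\varepsilon^2(\Id-x)$. Strong monotonicity gives $\norm{y-y^*}\le\norm{Fx}$, so $\norm{w-Fy^*}\le\varepsilon^2\norm{Fx}$. Put $b:=Fy^*-v$. By the monotonicity of $F$ and Fact~\ref{f:basic}(ii),
\[
0\le\varepsilon^2\innp{b,y^*-q}=\varepsilon^2\innp{b,x-q}-\innp{b,b+v}\le\varepsilon^2R\norm b-\norm b^2 .
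\]
Thus $\norm{w-v}\le\varepsilon^2(R+\norm{Fx})$. Since $\norm{Fx-v}\le2R$, also $\norm{Fx-w}\le3R+\norm{Fx}$.

Let $u_\varepsilon$ be the zero of $F-v+\varepsilon(\Id-x)$. By strong monotonicity,
\[
\varepsilon\norm{\zeta_n-u_\varepsilon}\le\varepsilon^2\norm{Fx-w}+\norm{w-v}\le\varepsilon^2(4R+2\norm{Fx}).
\]
As $F$ is monotone and $Fq=v$, Lemma~\ref{l:proj}(iii) applies to $u_\varepsilon$, and (i) follows.

(ii): By the Tarski--Seidenberg theorem, the continuous functions $d_{Z_v}$ and $\norm{F(\cdot)-v}$ are semialgebraic. They have the same zeros. \L ojasiewicz's inequality \cite[Corollary~2.6.7]{BCR} on $\ball(q;R)$ therefore provides a modulus $\varphi(t)=\kappa t^\gamma$ with $0<\gamma\le1$. By (i), the error is $O(\mu^{\gamma n/2})$.
\end{proof}

\begin{rem}
If the graphs of $A$ and $B$ are finite unions of polyhedra, then so is $\ran F$. This range is then closed, and $Z_v\neq\varnothing$ holds automatically. Affine operators are a special case.
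\end{rem}

\section{Sharpness of the rates}\label{s:low}

Our hard instances have $B=0$, so that evaluating $T$ amounts to evaluating $A$. An \emph{$n$-step method} queries $A$ at points $y_1,\dots,y_n$ and returns a point $y_{n+1}$. Each $y_i$ may be any function of $x$ and of the earlier answers.

\begin{lem}\label{l:chain}
Let $m\ge1$ and $s>0$, and define $C\colon\RR^{1+m}\to\RR^m$ by $(C\xi)_j:=s\xi_j-\xi_0$. Consider two cases:
\begin{enumerate}[label={\rm(\alph*)}]
\item $s\ge1$ and $K:=2s^2$;
\item $K:=1+4s^2m$.
\end{enumerate}
In either case there is a firmly nonexpansive map $Q\colon\RR^{1+m}\to\RR_-\times\RR^m_+$ such that:
\begin{enumerate}
\item $\max_j(C\xi)_j\le K\norm{Q\xi}$, and $Q\xi=0$ if and only if $C\xi\le0$.
\item If $i\ge1$ and $\xi_j=0$ for all $j\ge i$, then $(Q\xi)_j=0$ for all $j>i$.
\end{enumerate}
In case {\rm(b)}, $Q$ is the gradient of a convex function.
\end{lem}
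\begin{proof}
Define an $m\times m$ matrix $M$ as follows. In case (a), $M_{ij}:=2s^2$ for $j\le i$ and $M_{ij}:=0$ otherwise. In case (b), $M_{ij}:=1+4s^2\min\{i,j\}$. Then $\innp{\lambda,M\lambda}$ equals, respectively,
\[
s^2\norm\lambda^2+s^2\Big(\sum_j\lambda_j\Big)^2\quad\text{and}\quad\Big(\sum_j\lambda_j\Big)^2+4s^2\sum_{k=1}^m\Big(\sum_{j\ge k}\lambda_j\Big)^2 .
\]
We have $C^*\lambda=(-\sum_j\lambda_j,\,s\lambda)$, and each $\lambda_k$ is the difference of two consecutive tail sums. So in both cases
\begin{equation}\label{e:M}
\innp{\lambda,M\lambda}\ge\norm{C^*\lambda}^2\ge s^2\norm\lambda^2 .
\end{equation}
Hence $\lambda(\xi):=(M+N_{\RR^m_+})^{-1}C\xi$ is well defined. It is the unique $\lambda$ with
\[
\lambda\ge0,\qquad M\lambda\ge C\xi,\qquad\innp{\lambda,M\lambda-C\xi}=0 .
\]
Set $Q\xi:=C^*\lambda(\xi)$. With $\nu:=\lambda(\xi)-\lambda(\xi')$, monotonicity of the normal cone and \eqref{e:M} give
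\[
\innp{Q\xi-Q\xi',\xi-\xi'}\ge\innp{\nu,M\nu}\ge\norm{Q\xi-Q\xi'}^2 .
\]
In case (b), $M$ is symmetric, and $Q$ is the gradient of the convex function $\xi\mapsto\max_{\lambda\ge0}\big(\innp{\lambda,C\xi}-\frac12\innp{\lambda,M\lambda}\big)$.

(i): The entries of $M$ are at most $K$, so $(C\xi)_j\le(M\lambda)_j\le K\sum_k\lambda_k\le K\norm{Q\xi}$. If $C\xi\le0$, then $\lambda(\xi)=0$.

(ii): Let $j>i$. Row $j$ of $M$ dominates row $i$ entrywise, and $M_{jj}>M_{ij}$. If $\lambda_j>0$, we get the contradiction $(C\xi)_j=(M\lambda)_j>(M\lambda)_i\ge(C\xi)_i=(C\xi)_j$.
\end{proof}

\begin{theorem}[\bf lower bounds]\label{t:low}
Suppose that $X$ is infinite-dimensional. Let $x,w\in X$, $R>0$ and $\ell\in\{1,2\}$, and let $\varphi\colon\RR_+\to\RR_+$ be concave and nondecreasing with $\varphi(R)\ge20R$. For every $n$-step method there is a firmly nonexpansive $A$, which is the gradient of a convex function if $\ell=2$, such that the pair $(A,0)$ has the following properties:
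\begin{enumerate}
\item $v=w$, $Z_v\ne\varnothing$, $d_{Z_v}(x)\le R$, and $\varphi$ is a modulus.
\item $\norm{y_{n+1}-P_{Z_v}x}\ge\frac1{14}\,\Omega\big((n+1)^{-\ell}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $N:=n+1$, $m:=2N$, $\tau:=R/N^\ell$, and
\[
\rho:=\min\Big\{\frac{\varphi(\tau)}{20\tau},N^\ell\Big\},\qquad s:=\sqrt{\rho/N^{\ell-1}},\qquad\eta:=\frac{Rs^2}{s^2+m}.
\]
By concavity, $\varphi(t)\ge20t$ on $[0,R]$. Thus $\rho\ge1$; moreover $s^2\le N$ and $\eta\le\rho\tau$. Take $Q$ from Lemma~\ref{l:chain}, using case (a) if $\ell=1$ and case (b) if $\ell=2$. In both cases $K\le9\rho$.

\emph{Step 1: a model in $\RR^{1+m}$.} Let
\[
W:=\left[-\eta,+\infty\right[\times\RR^m_-,\qquad A_0:=\tfrac12(Q+\Id-P_W).
\]
Then $A_0$ is firmly nonexpansive, and it is the gradient of a convex function if $\ell=2$. Both $Q\xi$ and $\xi-P_W\xi$ lie in the orthant $\RR_-\times\RR_+^m$. Hence
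\[
t:=\norm{A_0\xi}\ge\tfrac12\max\{\norm{Q\xi},d_W(\xi)\},
\]
and the zero set of $A_0$ is $Y:=\{\xi\in W\mid C\xi\le0\}$.

Given $\xi$, put $\omega:=P_W\xi$ and $\nu:=\max\{0,\max_j(C\omega)_j\}$. Since $(C\omega)_j\le\min\{\eta,(C\xi)_j\}$, we have $\nu\le\min\{\eta,2Kt\}$. Also $\omega+(\nu,0,\dots,0)\in Y$. For $t\le R$ it follows that
\begin{equation}\label{e:eb}
d_Y(\xi)\le2t+18\rho\min\{\tau,t\}\le\tfrac1{10}\varphi(t)+\tfrac9{10}\varphi(\tau)\min\{1,t/\tau\}\le\varphi(t).
\end{equation}

Let $\xi^0:=(-R,0,\dots,0)$ and $\xi^*:=-\eta(1,1/s,\dots,1/s)$. Then $\xi^*\in W$, $C\xi^*=0$, and $\xi^0-\xi^*=(\eta/s^2)\,C^*(1,\dots,1)$. Therefore $\xi^*=P_Y\xi^0$. As $0\in Y$, we have $d_Y(\xi^0)\le R$.

\emph{Step 2: embedding in $X$.} Let $e_0,\dots,e_m$ be any orthonormal vectors orthogonal to $w$. Put $Uy:=(\innp{y,e_j})_{j=0}^m$ and
\[
\xi(y):=\xi^0+U(y-x),\qquad Ay:=w+U^*A_0\xi(y).
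\]
This operator is firmly nonexpansive, and it is the gradient of a convex function if $\ell=2$. We have $F=A$ and $\norm{Ay}^2=\norm w^2+\norm{A_0\xi(y)}^2$. Consequently
\[
v=w,\qquad Z_v=\xi^{-1}(Y),\qquad d_{Z_v}(y)=d_Y(\xi(y)),\qquad\xi(q)=\xi^* .
\]
On $\ball(q;R)$ we have $\norm{A_0\xi(y)}=\norm{Ay-v}\le R$. So \eqref{e:eb} proves (i).

\emph{Step 3: choice of the vectors.} We use the resisting oracle technique of Nemirovski and Yudin \cite{NY}. Fix $e_0$. When the method queries $y_i$, choose $e_i$ orthogonal to $w,e_0,\dots,e_{i-1}$ and to $y_1-x,\dots,y_i-x$. When it returns $y_{n+1}$, complete the orthonormal family with vectors $e_{n+1},\dots,e_m$ orthogonal to $w$ and to $y_1-x,\dots,y_{n+1}-x$.

Then $\xi(y_i)_j=0$ for $j\ge i$. By Lemma~\ref{l:chain}(ii) and the form of $W$, the value $Ay_i$ involves only $e_0,\dots,e_i$. It can therefore be supplied before the later vectors are chosen. Finally,
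\[
\norm{y_{n+1}-q}\ge\sqrt{m-n}\;\frac\eta s\ge\frac{Rs}{3\sqrt N}=\frac13\min\Big\{\sqrt{R\,\varphi(\tau)/20},\,R\Big\}.
\]
This proves (ii), because $3\sqrt{20}<14$.
\end{proof}

\begin{rem}
The condition $\varphi(R)\ge20R$ affects only constants. Indeed, if $R=d_{Z_v}(x)$, then every modulus satisfies $R\le\varphi(2R)\le2\varphi(R)$, so $40\varphi$ meets the condition.

Taking $w=0$ shows that the lower bounds hold for consistent problems too. In the worst case, then, inconsistency and ignorance of $v$ cost only a constant factor. Taking $\varphi$ linear shows that the ratio in Theorem~\ref{t:lin} must depend on the dimension.
\end{rem}

\end{document}
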